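# Adaptive Unbiased Client Sampling under Secure Aggregation: Minimax Regret without Individual Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive client samplers in federated learning learn from the update norms of individual clients. Secure aggregation withholds these norms: the server sees who took part and a single weighted sum. We determine, up to logarithmic factors, the minimax regret of adaptive independent sampling with this feedback. With $N$ clients, budget $K$ and $T$ rounds, it is the smaller of $T/K$ and

$$\frac{N^{1/3}T^{2/3}}{K^{4/3}}+\frac{\sqrt{NT}}{K}+M\sqrt{\frac{NT}{K}},$$

where $M$ is the size of the full-participation update and local updates have norm at most one. The first term is the rate of the K-Vib sampler, which needs every sampled norm. Our sampler, K-Probe, attains this term with no logarithmic loss while reading only the norm of the aggregate. The other two terms are the price of aggregation. K-Probe occasionally gives one client a large weight. We also characterize the regret when such weights are forbidden, and find that the speed-up in $K$ can then disappear.

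## 1 Introduction

Cross-device federated learning (FL) minimizes

$$f(x)=\sum_{i=1}^N\lambda_if_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}F_i(x,\xi_i),\qquad \lambda_i>0,\quad\sum_i\lambda_i=1,$$

while contacting only about $K$ of the $N$ clients per round. Unbiased sampling divides each received update by its sampling probability, as in Algorithm 1. Good probabilities reduce the variance of the resulting estimate, but they depend on unknown update norms and must be learned.

> **Algorithm 1: FedAvg with an unbiased sampler.** For $t=1,\dots,T$:
> 1. The server chooses $p^t$ and puts each client $i$ in $S^t$ independently with probability $p_i^t$.
> 2. Each $i\in S^t$ runs $R$ local SGD steps of size $\eta_l$ from $x^t$. Its update $g_i^t$ is the average of the $R$ stochastic gradients.
> 3. The server obtains $d^t=\sum_{i\in S^t}\lambda_ig_i^t/p_i^t$ and sets $x^{t+1}=x^t-\eta d^t$.

Step 1 is the independent sampling procedure (ISP). Zeng et al. (2023) built the K-Vib sampler on it, with regret $\tilde O(N^{1/3}T^{2/3}/K^{4/3})$. They motivate unbiased sampling partly by its compatibility with secure aggregation (Bonawitz et al., 2017). The estimate $d^t$ is indeed a sum. However, the learning step of K-Vib, like those of Borsos et al. (2018) and El Hanchi & Stephens (2020), reads the summands one at a time. Two kinds of feedback should therefore be distinguished.

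- ***Individual feedback:*** *the server sees $\|g_i^t\|$ for every $i\in S^t$.*
- ***Aggregate feedback:*** *the server sees only $S^t$ and $d^t$.*

Aggregate feedback is what secure aggregation delivers when clients keep no state and send nothing extra. It is also what ordinary backpropagation delivers for a minibatch. We ask whether the sampling probabilities can still be learned, and whether a larger budget still helps. The second question is delicate, because a larger cohort also hides each of its members better.

**Contributions.** We prove matching upper and lower bounds for aggregate feedback (Theorem 5.1). They have three consequences.

1. Individual feedback is unnecessary for the leading term. K-Probe attains $O(N^{1/3}T^{2/3}/K^{4/3})$ for large $T$, and no sampler does better even if it sees every sampled update.
2. Aggregation delays learning. Reducing the regret to a small fraction of its trivial bound takes about $N/K$ rounds with individual feedback. With aggregate feedback it takes between $N$ and $NK$ rounds, depending on $M$, up to logarithms.
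3. The speed-up requires that single clients sometimes stand out. Suppose no weight may exceed $\Gamma\lesssim K/\log K$ times its value under uniform sampling. For $M=1$, the cost of learning becomes $\tilde\Theta(N^{1/3}T^{2/3}/\Gamma^{2/3})$, which does not involve $K$.

We also show that FedAvg with K-Probe converges with the variance constant of the best fixed probabilities, up to a vanishing term (Corollary 5.3). To our knowledge, these are the first regret bounds for online variance reduction from aggregates alone.

## 2 Preliminaries

Throughout, $1\le K\le N/2$. The letters $c,C$ denote positive universal constants, which may change between occurrences.

**Remark 2.1 (Constraints on sampling probability).** The feasible set is $\mathcal P=\{p\in(0,1]^N:\sum_ip_i\le K\}$. A sampler has *cap* $\Gamma\in[1,\infty]$ if it always plays $p^t\in\mathcal P$ with $p_i^t\ge K/(\Gamma N)$ for all $i$. Thus $\Gamma=\infty$ means no cap.

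**Definition 2.2 (Protocol).** In round $t$, an environment chooses vectors $g_1^t,\dots,g_N^t$. They may be random and may depend on everything that happened in earlier rounds. The sampler chooses $p^t$ from its own past observations and private coins. Then $S^t$ is drawn by the ISP, and the sampler observes $(S^t,d^t)$.

**Assumption 2.3 (Size of the updates).** With $\bar g^t=\sum_i\lambda_ig_i^t$,

$$\lambda_i\|g_i^t\|\le\frac GN\quad\text{for all }i,t,\qquad\qquad\frac1T\sum_{t=1}^T\mathbb E\|\bar g^t\|^4\le M^4.$$

The first condition is the normalization in which the K-Vib bound is reported. It implies the second with $M=G$.

**Lemma 2.4 (Variance of the ISP; Horváth & Richtárik, 2019).** *Given the updates and $p^t$, we have $\mathbb Ed^t=\bar g^t$ and*

$$\mathbb E\|d^t-\bar g^t\|^2=\ell_t(p^t)-\sum_i\lambda_i^2\|g_i^t\|^2,\qquad\text{where}\quad\ell_t(p):=\sum_i\frac{\lambda_i^2\|g_i^t\|^2}{p_i}.$$

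## 3 Case Study on Aggregate Feedback

**Example 3.1 (Fixed probabilities may reveal nothing).** Let $p_1=1$ and $p_2=1/2$, and let all other clients send zero. Let $\zeta$ be a fresh random sign in each round. Compare the weighted updates $(\lambda_1g_1,\lambda_2g_2)=(\zeta,0)$ with $(\zeta,-\zeta)$. In both cases $d^t$ is a uniform sign, whatever $S^t$ is. The observations have the same law, although client 2 has norm zero in one case and norm one in the other.

**Example 3.2 (A third weight identifies the norm).** For any vectors $h,y$ and any $W>0$,

$$\tfrac12\|y\|^2-\|y+Wh\|^2+\tfrac12\|y+2Wh\|^2=W^2\|h\|^2.\tag{1}$$

Think of $h$ as one client's update and $y$ as the rest of the aggregate. A fixed probability gives the client only two possible weights. Randomizing the probability supplies a third. We call this a *probe*.

**Probes lower the probability.** Bandit samplers usually explore by sampling a client more often. Under aggregation, the useful move is to sample it less often, since its weight is then large enough to be noticed. This costs variance. The size and frequency of the probes must therefore adapt to the norms being learned.

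## 4 General Convergence Analysis of FL with Independent Sampling

The following standard descent bound connects the costs $\ell_t$ to optimization. Updates are defined for every client, whether or not it is sampled.

**Assumption 4.1.** Each $f_i$ is $L$-smooth, and $f(x^1)-\inf f\le D_0$. Stochastic gradients are unbiased, use fresh independent samples, and satisfy $\lambda_i\|\nabla F_i\|\le G/N$.

**Theorem 4.2.** *Under Assumption 4.1, let $v^t=\mathbb E[\bar g^t\mid x^t]$ and $B=\frac1T\sum_t\mathbb E\|v^t\|^2$. With any sampler, Algorithm 1 satisfies*

$$\frac1T\sum_t\mathbb E\|\nabla f(x^t)\|^2\le\frac{2D_0}{\eta T}+\frac{\eta L}T\sum_t\mathbb E\ell_t(p^t)-(1-\eta L)B+\big(L\eta_l(R-1)G\big)^2.$$

The proof is in Appendix C. We keep the negative term because it will absorb the part of the regret that depends on $M$.

## 5 Theories of the K-Probe Sampler

### 5.1 Aggregate Feedback as Online Optimization

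We measure a sampler by

$$\mathrm{Regret}(T)=\sup_{p\in\mathcal P}\ \mathbb E\sum_{t=1}^T\big(\ell_t(p^t)-\ell_t(p)\big).$$

The comparator is not capped. For update sequences fixed in advance, this is the expected static regret of Zeng et al. (2023). Let $\mathcal R^\star$ be the infimum, over samplers with cap $\Gamma$, of the largest regret under Assumption 2.3.

Set $\Lambda=\log(eT)$, $\nu=1+KM^2/G^2$, and

$$\rho_1=\Big(\frac N{KT}\Big)^{1/3},\qquad\rho_2=\Big(\frac{N\nu}T\Big)^{1/2},\qquad\rho_3=\Big(\frac{NK\nu^2}{\Gamma^2T}\Big)^{1/3}.$$

**Theorem 5.1 (Minimax regret).** *Let $T\ge1$, $G/\sqrt N\le M\le G$ and $\Gamma\in[1,\infty]$. In every dimension,*

$$c\min\Big\{1,\ \frac1\Gamma+\rho_1+\rho_2+\iota\rho_3\Big\}\ \le\ \frac{K\mathcal R^\star}{G^2T}\ \le\ C\min\Big\{1,\ \frac1\Gamma+\rho_1+\Lambda^2(\rho_2+\rho_3)\Big\},$$

*where $\iota=1$ if $\Gamma\le K/(128\log 2K)$, and $\iota=0$ otherwise. In particular, without a cap,*

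$$\mathcal R^\star=\tilde\Theta\left(\min\left\{\frac{G^2T}K,\ \ \frac{G^2N^{1/3}T^{2/3}}{K^{4/3}}+\frac{G^2\sqrt{NT}}K+GM\sqrt{\frac{NT}K}\right\}\right).$$

**Interpretation of Theorem 5.1.** We have $\rho_1\ge\rho_2$ exactly when $T\ge NK^2\nu^3$. Up to logarithms, this is the horizon from which aggregate feedback matches the K-Vib rate. When $M=G$ and $\Gamma\le K/(128\log2K)$, the theorem gives instead

$$\mathcal R^\star=\tilde\Theta\left(G^2\min\left\{\frac TK,\ \ \frac T{K\Gamma}+\frac{N^{1/3}T^{2/3}}{\Gamma^{2/3}}\right\}\right).$$

Here $T/(K\Gamma)$ is the cost of the cap itself, and the last term is the cost of learning.

### 5.2 Design of the Sampler

Let $\kappa=K/N$ and $\beta=(\kappa T)^{-1/2}$. We use the normalized quantities

$$h_i^t=\frac{N\lambda_ig_i^t}G,\qquad a_i^t=\|h_i^t\|^2\le1,\qquad q_i^t=\frac{p_i^t}\kappa,\qquad w_i^t=\frac{\mathbb 1\{i\in S^t\}}{q_i^t}.$$

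In these terms,

$$X^t:=\sum_iw_i^th_i^t=\frac KG\,d^t,\qquad\ell_t(p^t)=\frac{G^2}K\cdot\frac1N\sum_i\frac{a_i^t}{q_i^t}.\tag{2}$$

Write $\Pi_I$ for projection onto an interval $I$.

> **Algorithm 2: K-Probe.** The parameters are $\theta,H>0$. Set $\gamma=\beta(1+H^2/\Gamma)$ and initialize scores $u_i=\theta^2$. In each round:
> 1. Set $\hat q_i=\min\{1/\kappa,\sqrt{u_i}/z\}$, where $z>0$ makes $\sum_i\hat q_i=N$.
> 2. Set
> $$W_i=\min\{\Gamma/2,\ u_i^{-1/2}+Hu_i^{-1/4}\},\qquad e_i=\gamma u_i^{-5/4}+\beta Hu_i^{-1},\qquad\alpha_i=e_i/W_i.$$
> 3. Probe each client independently with probability $\alpha_i$. If $i$ is probed, set $q_i$ to $1/W_i$ or $1/(2W_i)$ by an independent fair coin. Otherwise set $q_i=\hat q_i$.
> 4. Run the ISP with $p=\kappa q$ and read $\|X\|=K\|d\|/G$.
> 5. If $i$ was not probed, set $\hat a_i=0$. Otherwise let $j=w_i/W_i\in\{0,1,2\}$ and set
> $$\hat a_i=\frac{k_j\|X\|^2}{W_i^2P_{i,j}},\qquad(k_0,k_1,k_2)=(\tfrac12,-1,\tfrac12),$$
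> where $P_{i,1}=\frac{\alpha_i\kappa}{2W_i}$, $P_{i,2}=\frac{\alpha_i\kappa}{4W_i}$ and $P_{i,0}=\alpha_i-P_{i,1}-P_{i,2}$.
> 6. With $\delta_i=\hat a_i/(4T)$, update $u_i\leftarrow\Pi_{[\theta^2,1]}\big(u_i+\Pi_{[-u_i/2,\,u_i/2]}(\delta_i)\big)$.

Step 1 is the square-root rule of Borsos et al. (2018), truncated as in Chen et al. (2020) and K-Vib. A round takes $O(N\log N)$ time once $\|d\|$ is known.

### 5.3 Upper Bound of Static Regret

**Theorem 5.2 (Regret of K-Probe).** *There is a universal $\varepsilon_0\in(0,1]$ with the following property. Suppose that*

$$\frac2\Gamma\le\theta\le\frac14,\qquad H^4\ge K^2\Lambda+\frac K\theta,\qquad\varepsilon:=\frac\gamma{\theta^{3/2}}+\frac{\beta H\Lambda}\theta\le\varepsilon_0.\tag{3}$$

*Then K-Probe is well defined and has cap $\Gamma$. Under Assumption 2.3 with any $M\ge0$,*

$$\mathrm{Regret}(T)\le C\,\frac{G^2T}K\,\theta\left(1+\Big(\frac{KM}{GH}\Big)^4\right).$$

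*Proof sketch.* Identity (1) makes $\hat a_i$ unbiased. Its variance involves the fourth moment of the whole aggregate, so every client's probes disturb every other estimate. We bound this fourth moment by inverse moments of the scores, and those in turn by the accumulated estimation variance. The choices in step 2 make this loop contract. A potential argument then bounds the regret. Appendix D gives the full proof.

**Parameter choice.** The upper bound in Theorem 5.1 uses a large universal constant $C_1$ and

$$\theta=C_1\Big(\frac1\Gamma+\rho_1+\Lambda^2(\rho_2+\rho_3)\Big),\qquad H^4=\Lambda K^2\nu^2+\frac K\theta.\tag{4}$$

If $\theta>1/4$, we sample uniformly instead.

**Corollary 5.3 (FedAvg with K-Probe).** *Under Assumption 4.1, choose the parameters by (4) with $\nu=1$, and suppose $\theta\le1/4$. There is a universal $C_2$ such that, whenever $\eta L(1+C_2\theta K)\le1$,*

$$\frac1T\sum_t\mathbb E\|\nabla f(x^t)\|^2\le\frac{2D_0}{\eta T}+\eta L\Big(V_\star+\frac{C_2\theta G^2}K\Big)+\big(L\eta_l(R-1)G\big)^2,$$

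*where $V_\star=\inf_{p\in\mathcal P}\frac1T\sum_t\mathbb E\ell_t(p)$.*

If $\mathbb E\|\nabla F_i(x,\xi_i)\|^2\le\sigma_i^2$ for all $x$, then $V_\star\le\inf_p\sum_i\lambda_i^2\sigma_i^2/p_i$. This is the constant that Theorem 4.2 gives a server that knows every $\sigma_i$. Without a cap, $\theta\to0$ as $T\to\infty$, so K-Probe recovers that constant with no multiplicative loss.

### 5.4 Lower Bound of Static Regret

The lower bound in Theorem 5.1 uses scalar updates that are i.i.d. across rounds. The term $\rho_1$ comes from clients that are rarely active, and it holds even with individual feedback.

The terms $\rho_2$ and $\rho_3$ come from aggregation. The Fisher information that a sum carries about the variance of one summand is at most a constant times the *square* of that summand's share of the total variance (Lemma B.2). Near-optimal probabilities make every share small. Substantial information therefore has to be paid for with regret. Appendix E gives the full proof.

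## 6 Discussion & Conclusion

**Extension & Limitation.** The regret bounds apply unchanged to minibatch importance sampling without per-example gradient norms.

We make no differential privacy claim. An uncapped probe can make one client dominate an aggregate, and the capped bounds show what it costs to prevent this.

Our regret allows adaptive updates, but the comparator does not depend on the realized randomness. The lower bounds concern samplers that use the ISP, with arbitrarily randomized probabilities. We leave open the factor $\Lambda^2$, and whether $\rho_3$ is needed for finite caps above $K/(128\log2K)$. Constants are not optimized, and we report no experiments.

In summary, the best fixed sampling probabilities can be learned from the participant list and one scalar per round, at the same leading rate as from individual norms. Theorem 5.1 quantifies the additional rounds and the large weights that this requires.

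# Appendices

## A Related Work

**Online variance reduction.** The closest works are Borsos et al. (2018) and Zeng et al. (2023), whose cost function and square-root rule we use. El Hanchi & Stephens (2020) and Zhao et al. (2021) study changing comparators, and Menickelly (2026) adds contextual advice. All of them observe sampled components individually.

**Secure aggregation.** Chen et al. (2020) compute sampling probabilities through secure sums, but every candidate client must first compute its update. In our model only sampled clients do any work. Lam et al. (2021) recover individual updates from repeated aggregates, and Elkordy et al. (2023) bound the information that an aggregate leaks. Neither treats sampling regret.

**Techniques.** The two feedback models parallel semi-bandit and full-bandit feedback (Audibert et al., 2014). Estimating a finite difference from one randomized evaluation follows Flaxman et al. (2005). The $T^{2/3}$ obstruction is the analogue of a lower bound for stratified sampling by Carpentier & Munos (2012). Bounding Fisher information by regret inside the van Trees inequality follows Keskin & Zeevi (2014). Lemma B.2 is a second-order version of the score projection in Blachman (1965).

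## B Useful Lemmas

For independent centered random vectors, expanding the fourth power gives

$$\mathbb E\Big\|\sum_jY_j\Big\|^4\le3\Big(\sum_j\mathbb E\|Y_j\|^2\Big)^2+\sum_j\mathbb E\|Y_j\|^4.\tag{5}$$

### B.1 The Score Process

**Lemma B.1.** *Let $0<\theta\le1/4$ and $u_1=\theta^2$, and let $u_t$ evolve by step 6 of Algorithm 2. Suppose $\delta_t$ is bounded and $\mathcal F_{t+1}$-measurable, and $\mu_t=\mathbb E[\delta_t\mid\mathcal F_t]\in[0,1/(4T)]$. Put $\Delta_t=u_{t+1}-u_t$ and $\Sigma=\mathbb E\sum_{t\le T}\delta_t^2u_t^{-3/2}$. Then:*

1. $\mathbb E\sum_t\mu_tu_t^{-1}\le2\log(1/\theta)+C\Sigma/\theta$.
2. $\mathbb E\sum_t\mu_tu_t^{-\omega}\le C\theta^{1-2\omega}(\theta+\Sigma)$ *for* $\omega\in\{5/4,3/2\}$.
3. $\mathbb E\sum_t|\Delta_t-\delta_t|u_t^{-1/2}\le C(\theta+\Sigma)$.

*Proof.* Write $\Delta_t=\delta_t+b_t+b_t^+-b_t^-$. Here $b_t$ is the correction made by the inner projection, and $b_t^+,b_t^-\ge0$ are the corrections at $\theta^2$ and at $1$. We have

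$$|b_t|=(|\delta_t|-u_t/2)_+\le\delta_t^2/u_t,\qquad|\Delta_t|\le\min\{|\delta_t|,u_t/2\}.$$

Moreover, $b_t^+>0$ implies $u_t<2\theta^2$, and $b_t^->0$ implies $u_t>2/3$.

We first control the upper boundary. Let $y_t=u_t-\frac14-\sum_{t'<t}\mu_{t'}$, so that $y_1\le0$ and $y_t\le1$. If $b_t^+>0$ then $y_t\le0$, and if $b_t^->0$ then $y_t\ge1/6$. Hence

$$
\begin{aligned}
(y_{t+1})_+^2-(y_t)_+^2&\le2(y_t)_+(\Delta_t-\mu_t)+(\Delta_t-\mu_t)^2\\
&\le2(y_t)_+(\delta_t-\mu_t)+2|b_t|-\tfrac13b_t^-+(\Delta_t-\mu_t)^2.
\end{aligned}
$$

The first term has mean zero, and $\mathbb E(\Delta_t-\mu_t)^2\le4\mathbb E\delta_t^2$. Summing and using $u_t\le1$ gives $\mathbb E\sum_tb_t^-\le18\Sigma$.

For $\omega\in\{1,5/4,3/2\}$, let $A(u)=\int_{\theta^2}^uy^{-\omega}dy$. Since $|\Delta_t|\le u_t/2$, Taylor's theorem gives

$$A(u_{t+1})-A(u_t)\ge u_t^{-\omega}\Delta_t-C\delta_t^2u_t^{-\omega-1}.$$

Sum over $t$, and use the bounds on $b_t$ and $b_t^-$ together with $u_t^{1/2-\omega}\le\theta^{1-2\omega}$. This yields

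$$\mathbb E\sum_t(\mu_t+b_t^+)u_t^{-\omega}\le A(1)+C\theta^{1-2\omega}\Sigma.$$

Now $A(1)=2\log(1/\theta)$ for $\omega=1$, and $A(1)\le4\theta^{2-2\omega}$ in the other two cases. This proves parts 1 and 2.

Finally, $b_t^+u_t^{-1/2}\le2\theta^2b_t^+u_t^{-3/2}$. The case $\omega=3/2$ therefore gives $\mathbb E\sum_tb_t^+u_t^{-1/2}\le C(\theta+\Sigma)$. Together with the bounds on $b_t$ and $b_t^-$, this proves part 3. ∎

### B.2 Information in a Sum

Let $\varphi$ be the density proportional to $\cos^4(3\pi y/2)$ on $[-1/3,1/3]$, and zero elsewhere. Fix a smooth nonzero function $\tau\ge0$ with compact support in $(-1/3,1/3)$, scaled so that $|\tau''|\le\varphi/2$. For $\vartheta\in[-1,1]$, set

$$\varphi_\vartheta=\varphi+\vartheta\tau''.$$

This is a $C^2$ density on $\mathbb R$ with mean zero and variance $v_0+\vartheta v_1$, where $v_0=\int y^2\varphi$ and $v_1=2\int\tau\in(0,v_0/2]$. The integrals $\int(\varphi_\vartheta')^2/\varphi_\vartheta$ and $\int(\varphi_\vartheta'')^2/\varphi_\vartheta$, and the ratio $\tau/\varphi_\vartheta$, are bounded by a universal constant.

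**Lemma B.2.** *Let $X=\sum_ky_k\xi_k$, where $y\ne0$ is fixed and the $\xi_k\sim\varphi_{\vartheta_k}$ are independent. The Fisher information of $X$ about $\vartheta_i$ is at most $Cy_i^4/\|y\|^4$.*

*Proof.* The information in $X$ is at most that in $\xi_i$, which is at most $\sup(\tau''/\varphi_{\vartheta_i})^2\le1$. This settles the case $y_i^2\ge\|y\|^2/2$.

Otherwise, let $b_k=y_k/\sum_{l\ne i}y_l^2$ for $k\ne i$, so that $\|b\|^2\le2/\|y\|^2$. For a smooth test function $\phi$, two integrations by parts in $\xi_i$ give

$$\partial_{\vartheta_i}\mathbb E\phi(X)=y_i^2\,\mathbb E\Big[\phi''(X)\frac\tau{\varphi_{\vartheta_i}}(\xi_i)\Big].$$

The operator $D=\sum_{k\ne i}b_k\partial_{\xi_k}$ satisfies $D^2[\phi(X)]=\phi''(X)$. Two more integrations by parts, now in the other variables, replace $\phi''(X)$ by $\phi(X)U$, where

$$U=\sum_{\substack{k\ne l\\k,l\ne i}}b_kb_l\frac{\varphi_{\vartheta_k}'}{\varphi_{\vartheta_k}}(\xi_k)\frac{\varphi_{\vartheta_l}'}{\varphi_{\vartheta_l}}(\xi_l)+\sum_{k\ne i}b_k^2\frac{\varphi_{\vartheta_k}''}{\varphi_{\vartheta_k}}(\xi_k).$$

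Each ratio has mean zero, so terms with different index sets are orthogonal. Hence $\mathbb EU^2\le C\|b\|^4$. The score of $X$ equals $y_i^2\,\mathbb E[(\tau/\varphi_{\vartheta_i})(\xi_i)U\mid X]$, and Jensen's inequality finishes the proof. ∎

## C Convergence Analyses

**Proof of Theorem 4.2.** Every point at which client $i$ evaluates a gradient lies within $\eta_l(R-1)G/(N\lambda_i)$ of $x^t$. By unbiasedness and smoothness,

$$\|v^t-\nabla f(x^t)\|\le L\eta_l(R-1)G.$$

Given $x^t$, the updates are independent across clients. Thus $\mathbb E\|\bar g^t\|^2\le\mathbb E\|v^t\|^2+\sum_i\lambda_i^2\mathbb E\|g_i^t\|^2$, and Lemma 2.4 gives $\mathbb E\|d^t\|^2\le\mathbb E\|v^t\|^2+\mathbb E\ell_t(p^t)$. Smoothness now yields

$$\mathbb Ef(x^{t+1})\le\mathbb Ef(x^t)-\frac\eta2\mathbb E\big[\|\nabla f(x^t)\|^2+\|v^t\|^2-\|v^t-\nabla f(x^t)\|^2\big]+\frac{L\eta^2}2\mathbb E\big[\|v^t\|^2+\ell_t(p^t)\big].$$

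Sum over $t$ and multiply by $2/(\eta T)$. ∎

**Proof of Corollary 5.3.** Given $x^t$, the vector $\bar g^t-v^t$ is a sum of $N$ independent centered vectors of norm at most $2G/N$. Also $\|v^t\|\le G$. By (5), Assumption 2.3 holds with $M^4=C(G^2B+G^4/N^2)$.

The parameters satisfy (3), as checked in Appendix D.4. Since $H^4\ge K^2$ and $K\le N$, Theorem 5.2 gives

$$\frac1T\sum_t\mathbb E\ell_t(p^t)\le V_\star+C_2\theta\Big(\frac{G^2}K+KB\Big).$$

Insert this into Theorem 4.2. The coefficient of $B$ becomes $\eta L(1+C_2\theta K)-1\le0$. ∎

## D Detailed Proof of the Upper Bound

Assume (3), and put $m=M/G$. Let $\mathbb E_t$ denote expectation given all earlier rounds and the updates of round $t$. We omit the index $t$ within a round.

### D.1 Feasibility and the Estimator

Because $u_i\le1$ and $\sum_i\hat q_i=N$, we have $z\le1$. Hence $\hat q_i\ge\sqrt{u_i}$. From $u_i\ge\theta^2$ and (3),

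$$e_i\le\frac{\gamma\theta^{-1/2}+\beta H}{u_i}\le\frac\theta{u_i}\le u_i^{-1/2}\le W_i\le\frac\Gamma2.\tag{6}$$

Thus $\alpha_i\le1$, and every possible value of $q_i$ is positive and lies in $[1/\Gamma,\hat q_i]$. The budget and the cap are respected in every round. Condition (3) also gives $\theta\ge\beta^{2/3}\ge T^{-1/3}$, so $\log(1/\theta)\le\Lambda$.

Under $\mathbb E_t$, the weights $w_i$ are independent with mean $\kappa$. The number $P_{i,j}$ is the probability that $i$ is probed and $w_i=jW_i$. This event is independent of $X_{-i}=\sum_{k\ne i}w_kh_k$. By (1),

$$\mathbb E_t\hat a_i=W_i^{-2}\sum_{j=0}^2k_j\,\mathbb E_t\|X_{-i}+jW_ih_i\|^2=a_i.\tag{7}$$

Each $P_{i,j}$ is at least $\alpha_i\kappa/(4W_i)=\kappa e_i/(4W_i^2)$. Using $a_i^2\le a_i$,

$$\mathbb E_t\hat a_i^2\le\frac C{\kappa e_i}\Big(a_iW_i^2+\frac{\mathbb E_t\|X_{-i}\|^4}{W_i^2}\Big).\tag{8}$$

By (6) and $W_k^2\le2/u_k+2H^2u_k^{-1/2}$,

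$$
\begin{aligned}
\mathbb E_tw_k^2&\le\kappa(u_k^{-1/2}+2e_k)\le3\kappa u_k^{-1/2},\\
\mathbb E_tw_k^4&\le\kappa(u_k^{-3/2}+8e_kW_k^2)\le C\kappa(1+H^2\theta)u_k^{-3/2}.
\end{aligned}
$$

Also $\|\mathbb E_tX_{-i}\|\le K\|\bar g^t\|/G+1$. Inequality (5) and Cauchy–Schwarz now give $\mathbb E_t\|X_{-i}\|^4\le CQ_t$, where

$$Q_t=1+\frac{K^4\|\bar g^t\|^4}{G^4}+\frac{K^2}N\sum_k\frac{a_k}{u_k}+\frac{K(1+H^2\theta)}N\sum_k\frac{a_k}{u_k^{3/2}}.\tag{9}$$

### D.2 Bounding the Estimation Variance

Define

$$\Sigma=\frac1N\sum_{i,t}\mathbb E\frac{(\delta_i^t)^2}{(u_i^t)^{3/2}},\qquad J_\omega=\frac1{NT}\sum_{i,t}\mathbb E\frac{a_i^t}{(u_i^t)^\omega},\qquad\mathcal E=\frac1{NT}\sum_{i,t}\mathbb E[a_i^te_i^t].$$

All three are finite, since the variables in the algorithm are bounded. By (7), Lemma B.1 applies to each client with $\mu_t=a_i^t/(4T)$. Averaging over clients gives

$$J_1\le C(\Lambda+\Sigma/\theta),\qquad J_{5/4}\le C\theta^{-3/2}(\theta+\Sigma),\qquad J_{3/2}\le C\theta^{-2}(\theta+\Sigma).$$

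The probing cost therefore satisfies

$$\mathcal E=\gamma J_{5/4}+\beta HJ_1\le C\varepsilon(\theta+\Sigma).\tag{10}$$

By (3), each of $1$, $K^2\Lambda$, $K/\theta$ and $KH^2$ is at most $H^4$. So (9) gives

$$\frac1T\sum_t\mathbb EQ_t\le K^4m^4+CH^4(1+\Sigma/\theta).\tag{11}$$

We now bound $\Sigma$ by these quantities. From (8) and $\beta^2=1/(\kappa T)$,

$$\mathbb E_t\frac{\delta_i^2}{u_i^{3/2}}\le\frac CT\left(\frac{\beta^2W_i^2}{e_iu_i^{3/2}}\,a_i+\frac{\beta^2}{e_iu_i^{3/2}W_i^2}\,Q_t\right).$$

Since $\beta W_iu_i^{-3/4}\le e_i$, the coefficient of $a_i$ is at most $e_i$. For the coefficient of $Q_t$ there are two cases.

- If $W_i\ge Hu_i^{-1/4}$, use $e_i\ge\beta H/u_i$. The coefficient is at most $\beta H/H^4$.
- Otherwise $W_i=\Gamma/2$. Use $e_i\ge\beta H^2u_i^{-5/4}/\Gamma$. The coefficient is at most $4\beta/(H^2\Gamma u_i^{1/4})\le4\gamma\theta^{-1/2}/H^4$.

In both cases it is at most $4\varepsilon\theta/H^4$. Summing, and applying (10) and (11),

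$$\Sigma\le C\varepsilon\Big(\theta+\Sigma+\theta\frac{K^4m^4}{H^4}\Big).$$

The constant $C$ here does not depend on $\varepsilon_0$. Choose $\varepsilon_0\le1/(2C)$. Then

$$\Sigma\le\theta\Big(1+\frac{K^4m^4}{H^4}\Big).\tag{12}$$

### D.3 Regret: Proof of Theorem 5.2

Let $\mathcal Q=\{q\in(0,1/\kappa]^N:\sum_iq_i\le N\}$, and fix a comparator $q^*\in\mathcal Q$. For $u\in(0,1]^N$, define

$$\Psi(u)=\min_{q\in\mathcal Q}\sum_i\frac{u_i}{q_i},\qquad\chi_i(y)=\int_0^y\min\{1/q_i^*,\,r^{-1/2}\}\,dr,\qquad\Phi(u)=\sum_i\chi_i(u_i)-\Psi(u).$$

**The potential is nonnegative.** Put $q_i'=\max\{q_i^*,\sqrt{u_i}\}$ and $D=\sum_i(q_i'-q_i^*)$. Then $\chi_i(u_i)=u_i/q_i'+q_i'-q_i^*$, and $q'/(1+D/N)\in\mathcal Q$. Since $u_i/q_i'\le1$,

$$\Psi(u)\le\Big(1+\frac DN\Big)\sum_i\frac{u_i}{q_i'}\le\sum_i\frac{u_i}{q_i'}+D=\sum_i\chi_i(u_i).$$

At the start, $\Phi(u^1)\le2\theta N$, because $\chi_i(y)\le2\sqrt y$.

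**One step.** Let $u$ be the current scores, $u+\Delta$ the next scores, and $z\le1$ the current normalizer. Set

$$\psi(y)=\min_{0<q\le1/\kappa}\{y/q+z^2q\},\qquad\text{so that}\qquad\psi'(y)=\max\{\kappa,z/\sqrt y\}.$$

For every $u'$ we have $\Psi(u')\ge\sum_i\psi(u_i')-z^2N$. Equality holds at $u'=u$, as $\hat q$ attains every minimum and sums to $N$. Moreover, $\psi'(u_i)=1/\hat q_i$ and $|\psi'(y)-\psi'(u_i)|\le|y^{-1/2}-u_i^{-1/2}|$. Integrating, the error in linearizing $\psi$ at $u_i$ is at most

$$\frac{(\sqrt{u_i+\Delta_i}-\sqrt{u_i})^2}{\sqrt{u_i}}\le\frac{\Delta_i^2}{u_i^{3/2}}\le\frac{\delta_i^2}{u_i^{3/2}}.$$

Each $\chi_i$ is concave. With $b_i=1/\hat q_i-\chi_i'(u_i)$, we conclude that

$$\sum_ib_i\Delta_i\le\Phi(u)-\Phi(u+\Delta)+\sum_i\frac{\delta_i^2}{u_i^{3/2}}.$$

**Summary.** Both $1/\hat q_i$ and $\chi_i'(u_i)$ lie in $[0,u_i^{-1/2}]$, so $|b_i|\le u_i^{-1/2}$. Sum the last display over $t$, and use part 3 of Lemma B.1 to replace $\Delta_i$ by $\delta_i$. This gives

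$$\frac1N\sum_{i,t}\mathbb E[b_i^t\delta_i^t]\le C(\theta+\Sigma).$$

We have $\mathbb E_t[1/q_i]\le1/\hat q_i+2e_i$ and $1/q_i^*\ge\chi_i'(u_i)$. By (7) and (10),

$$\frac1{NT}\sum_{i,t}\mathbb E\Big[a_i^t\Big(\frac1{q_i^t}-\frac1{q_i^*}\Big)\Big]\le2\mathcal E+\frac4N\sum_{i,t}\mathbb E[b_i^t\delta_i^t]\le C(\theta+\Sigma).$$

Equations (2) and (12) complete the proof. ∎

### D.4 The Upper Bound in Theorem 5.1

Uniform sampling has regret at most $G^2T/K$. This handles the case $\theta>1/4$ in (4).

Suppose $\theta\le1/4$. The first two conditions in (3) hold when $C_1\ge2$. For the third, put $H_\star=\sqrt{K\nu}$, so that

$$\rho_1=\beta^{2/3},\qquad\rho_2=\beta H_\star,\qquad\rho_3=(\beta H_\star^2/\Gamma)^{2/3}.\tag{13}$$

By (4), $H^2\le\Lambda^{1/2}H_\star^2+(K/\theta)^{1/2}$ and $H\le\Lambda^{1/4}H_\star+(K/\theta)^{1/4}$. Using also $\beta\sqrt K\le\rho_2$ and $1/\Gamma\le\theta$,

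$$\varepsilon\le\Big(\frac{\rho_1}\theta\Big)^{3/2}+\Lambda^{1/2}\Big(\frac{\rho_3}\theta\Big)^{3/2}+\frac{\rho_2}\theta+\frac{\Lambda^{5/4}\rho_2}\theta+\Big(\frac{\rho_1}\theta\Big)^{3/4}\Big(\frac{\Lambda^2\rho_2}\theta\Big)^{1/2}\le\frac5{C_1}.$$

Take $C_1=5/\varepsilon_0$. Since $H\ge H_\star\ge Km$, Theorem 5.2 bounds the regret by $CG^2T\theta/K$. ∎

## E Detailed Proof of the Lower Bound

We use the normalization (2), with $m=M/G\in[N^{-1/2},1]$ and $H_\star^2=K+K^2m^2\le2K^2$. It suffices to prove the lower bound for each term separately, truncated at one.

### E.1 Two Families of Instances

Split the clients into a set $\mathcal A$ of size $\lceil N/2\rceil$ and a set $\mathcal B$ of size $\lfloor N/2\rfloor\ge N/3$. Fix $s\in(0,1/2]$. Each $i\in\mathcal B$ has an unknown parameter $\vartheta_i\in[-1,1]$. Updates are scalar and are drawn afresh in every round.

- **Rare instance.** All updates are independent and symmetric. Clients in $\mathcal A$ have $h_i=\pm1/2$. A client in $\mathcal B$ has $h_i=\pm1/2$ with total probability $s^2(1+\vartheta_i/2)$, and $h_i=0$ otherwise.
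- **Masked instance.** Draw independently $\zeta\sim\varphi$, $\xi_i\sim\varphi$ for $i\in\mathcal A$, and $\xi_i\sim\varphi_{\vartheta_i}$ for $i\in\mathcal B$. Set $h_i=\xi_i+m\zeta$ on $\mathcal A$ and $h_i=s\xi_i$ on $\mathcal B$.

In both instances $|h_i|\le1$. The $L^4$ norm of $\frac1N\sum_ih_i$ is at most $3^{1/4}/(2\sqrt N)$ in the first, and at most $3^{1/4}/(3\sqrt N)+m/3$ in the second. Both are at most $m$, so Assumption 2.3 holds.

Let $\sigma_i^2=\mathbb Eh_i^2$. On $\mathcal A$ this has a common value $\sigma_{\mathcal A}^2\ge c$. On $\mathcal B$, the ratio $\sigma_i^2/(s^2\sigma_{\mathcal A}^2)$ lies in $[1/4,3/2]$ and is affine in $\vartheta_i$ with slope at least $c$.

Put $\bar\sigma=\frac1N\sum_i\sigma_i\in[\sigma_{\mathcal A}/2,\sigma_{\mathcal A}]$ and $q_i^*=\sigma_i/\bar\sigma$. Then $q_i^*\in[1,2]$ on $\mathcal A$. On $\mathcal B$,

$$\frac s2\le q_i^*\le3s,\qquad\frac{\partial q_i^*}{\partial\vartheta_i}=\frac1{\bar\sigma}\frac{\partial\sigma_i}{\partial\vartheta_i}\Big(1-\frac{\sigma_i}{N\bar\sigma}\Big)\ge cs.\tag{14}$$

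The comparator $q^*$ is feasible because $\kappa\le1/2$.

### E.2 From Regret to Estimation

Draw the $\vartheta_i$ independently with density $\cos^2(\pi\vartheta/2)$ on $[-1,1]$. Expectations now include this prior. Fix a sampler and define

$$r_t=\frac1N\sum_i\frac{(q_i^t-q_i^*)^2}{q_i^t},\qquad\bar r=\frac1T\sum_t\mathbb Er_t.$$

Since $\sum_iq_i^t\le N=\sum_iq_i^*$,

$$\frac1N\sum_i\sigma_i^2\Big(\frac1{q_i^t}-\frac1{q_i^*}\Big)\ge\bar\sigma^2r_t.$$

Given $\vartheta$, the updates of round $t$ are independent of $q^t$. Hence some value of $\vartheta$ has $\mathrm{Regret}(T)\ge c\,\bar r\,G^2T/K$, and it remains to bound $\bar r$ from below. We will use

$$\frac{(q-q^*)^2}q\ge\frac{(q^*)^2}{4q}\ \text{ if }q\le\frac{q^*}2,\qquad\qquad\frac{(q-q^*)^2}q\ge\frac q4\ \text{ if }q\ge2q^*.\tag{15}$$

Let $\mathcal I_i$ be the Fisher information about $\vartheta_i$ in the whole transcript, including the sampler's coins, averaged over the prior. Put $\mathcal I=\sum_{i\in\mathcal B}\mathcal I_i$. Given the past and the coins, the law of $S^t$ does not depend on $\vartheta$. By the chain rule, $\mathcal I_i$ is the sum over rounds of the expected information in the observation given $(q^t,S^t)$.

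The van Trees inequality (Gill & Levit, 1995) states that any bounded statistic $Z$ of the transcript satisfies

$$\mathbb E(Z-q_i^*)^2\ge\frac{(\mathbb E\,\partial q_i^*/\partial\vartheta_i)^2}{\pi^2+\mathcal I_i}.$$

Here $\pi^2$ is the Fisher information of the prior. The regularity conditions hold: the prior vanishes at $\pm1$, and the transcript's likelihood ratio against $\vartheta=0$ is a polynomial in $\vartheta$ that is bounded above and away from zero.

Take $Z=\min\{q_i^t,3s\}$. The function $(q-q_i^*)^2/q$ increases for $q\ge q_i^*$, so $(q_i^t-q_i^*)^2/q_i^t\ge(Z-q_i^*)^2/(3s)$. By (14), and Jensen's inequality over $i\in\mathcal B$,

$$\bar r\ge\frac{cs}{1+\mathcal I/N}.\tag{16}$$

In particular,

$$\mathcal I/N\le C(1+\bar r/s)\quad\Longrightarrow\quad\bar r\ge cs.\tag{17}$$

### E.3 The Terms $1/\Gamma$ and $\rho_1$

**The term $1/\Gamma$.** Use the rare instance, but let all clients in $\mathcal B$ send zero. The cap forces $\sum_{i\in\mathcal A}q_i\le N-|\mathcal B|/\Gamma$. By Cauchy–Schwarz, the normalized regret per round is at least

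$$\frac{|\mathcal A|^2}{4N}\Big(\frac1{N-|\mathcal B|/\Gamma}-\frac1N\Big)\ge\frac1{48\Gamma}.$$

**The term $\rho_1$.** Use the rare instance and reveal every sampled update. One observation of $i\in\mathcal B$ has Fisher information at most $s^2$. By (14) and (15), $\sum_{i\in\mathcal B}q_i^t\le N(6s+4r_t)$. Therefore

$$\mathcal I/N\le\kappa Ts^2(6s+4\bar r)=s^2(6s+4\bar r)/\rho_1^3.$$

With $s=\frac12\min\{1,\rho_1\}$, implication (17) gives $\bar r\ge c\min\{1,\rho_1\}$.

### E.4 Information in One Aggregate

Use the masked instance, and condition on $\vartheta$ and $q=q^t$. The observation is

$$X=\sum_{i\in\mathcal B}sw_i\xi_i+\sum_{j\in\mathcal A}w_j\xi_j+\Big(m\sum_{j\in\mathcal A}w_j\Big)\zeta.$$

Let $y$ be its vector of coefficients. By Lemma B.2, the information in $X$ given $S^t$, summed over $i\in\mathcal B$, is always at most $C$. It is zero if $y=0$.

Call the round *good* if $\sum_{j\in\mathcal A}w_j\ge K/4$ and $|S^t|\le3K$. In a good round, Cauchy–Schwarz gives

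$$\|y\|^2\ge\frac K{48}+\frac{m^2K^2}{16}\ge\frac{H_\star^2}{48}.$$

By Lemma B.2, good rounds thus contribute expected information at most

$$C\kappa\sum_{i\in\mathcal B}q_i\min\Big\{1,\Big(\frac s{q_iH_\star}\Big)^4\Big\}.$$

A summand with $q_i>s/4$ is at most $64s/H_\star^4$. For $q_i\le s/4$, use $\min\{1,x^4\}\le x^2\min\{1,x^2\}$ and $1/q_i\le\Gamma$. In this case (14) and (15) also give $s^2/q_i\le16(q_i-q_i^*)^2/q_i$. The expected information in round $t$ is therefore at most

$$C\left(\frac{Ks}{H_\star^4}+\frac{Kr_t}{H_\star^2}\min\Big\{1,\frac{s^2\Gamma^2}{H_\star^2}\Big\}+\mathbb P(\text{not good})\right).\tag{18}$$

To bound the last probability, let $\bar x=\frac1N\sum_{j\in\mathcal A}1/q_j$. The cap and (15) give $\bar x\le\min\{\Gamma,2+4r_t\}$. The weights $w_j$, $j\in\mathcal A$, are independent and nonnegative, with

$$\sum_{j\in\mathcal A}\mathbb Ew_j\ge K/2,\qquad\sum_{j\in\mathcal A}\mathbb Ew_j^2=K\bar x.$$

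For $b\ge0$ we have $\mathbb Ee^{-bw_j}\le\exp(-b\,\mathbb Ew_j+b^2\mathbb Ew_j^2/2)$. Markov's inequality then gives $\mathbb P(\sum_{j\in\mathcal A}w_j<K/4)\le e^{-K/(32\bar x)}$. The Chernoff bound gives $\mathbb P(|S^t|>3K)\le e^{-K}$. Hence

$$\mathbb P(\text{not good})\le e^{-K}+\exp\Big(-\frac K{32\min\{\Gamma,\,2+4r_t\}}\Big).\tag{19}$$

### E.5 The Terms $\rho_2$ and $\rho_3$

**The term $\rho_2$.** By Appendix E.3 we may assume $\rho_2\ge\rho_1$. By (13), this means $\beta H_\star^3\ge1$. Take $s=1/2$.

Treating $r_t\le1$ and $r_t>1$ separately shows that (19) is at most $C(K^{-3}+r_t/K)$. Since $H_\star^2\le2K^2$, expression (18) is at most $C(K/H_\star^4+Kr_t/H_\star^2)$. Summing over rounds,

$$\frac{\mathcal I}N\le C\Big(\frac1{\beta^2H_\star^4}+\frac{\bar r}{\beta^2H_\star^2}\Big)\le C\Big(\frac1{\rho_2}+\frac{\bar r}{\rho_2^2}\Big).$$

Now (16) gives $\bar r+\bar r/\rho_2+(\bar r/\rho_2)^2\ge c$. Therefore $\bar r\ge c\min\{1,\rho_2\}$.

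**The term $\rho_3$.** Suppose $\Gamma\le K/(128\log2K)$. By Appendix E.3 we may assume $\rho_3\ge1/\Gamma$. Take $s=\frac12\min\{1,\rho_3\}$, so that $s\ge1/(2\Gamma)\ge1/(2K)$.

Then (19) is at most $CK^{-4}\le CKs/H_\star^4$. Sum (18) over rounds and use $1\le4s^2\Gamma^2$ to get

$$\frac{\mathcal I}N\le C\,\frac{s+s^2\Gamma^2\bar r}{\beta^2H_\star^4}\le C\,\frac{s^2(s+\bar r)}{\rho_3^3}\le C\Big(1+\frac{\bar r}s\Big).$$

By (17), $\bar r\ge c\min\{1,\rho_3\}$. This completes the proof of Theorem 5.1. ∎
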